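# Recovering the exact posterior from the periodogram in Bayesian spectral density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual fast likelihoods for Gaussian time series depend on the data only through the periodogram. We ask whether any method can recover the exact posterior from this summary, and show that the answer changes at smoothness $1/4$. Above $1/4$, with or without long memory and for every prior, the approximation of Chopin, Rousseau and Liseo succeeds once its determinant is modified: the variance of the importance weights vanishes at a polynomial rate. Without the modification this fails up to smoothness $1/2$. At $1/4$, there are priors for which no distribution computed from the periodogram approaches the posterior in total variation. Below $1/4$, there are priors for which all such distributions are asymptotically singular to it. The negative results are proved by reflecting zeros of the data polynomial across the unit circle.

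## 1. Introduction

Consider observations $x=(x_0,\dots,x_{n-1})^T$ of a centred stationary Gaussian process,
$$x\mid f\sim N(0,T(f)),\qquad T(f)(l,m)=\int f(\lambda)e^{i(l-m)\lambda}.$$
Integrals over frequencies are taken with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$, so that $T(1)=\mathrm{Id}$. To allow for long memory, we write
$$f=r^{-2d}e^{h},\qquad r(\lambda)=|1-e^{i\lambda}|.$$
The FEXP model is the case $h(\lambda)=\sum_{j=0}^k\xi_j\cos j\lambda$. For $0<\beta\le1$, $L>0$ and $0\le\bar d<1/2$, let $\mathcal F=\mathcal F(\beta,L,\bar d)$ be the set of such $f$ with $0\le d\le\bar d$ and $h$ even, periodic and continuous, satisfying
$$\|h\|_\infty\le L,\qquad \|h(\cdot+t)-h\|_{L^4}\le L|t|^\beta\quad\text{for all }t. \tag{1.1}$$
For $\beta<1$, this covers Hölder balls of exponent $\beta$ and Sobolev balls of index $\beta+1/4$.

Because the likelihood $p(x|f)$ is expensive, Chopin, Rousseau and Liseo (2013), hereafter CRL, sample from the posterior associated with
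$$\tilde p(x|f)=(2\pi)^{-n/2}\{\det T(f)\}^{-1/2}\exp\{-\tfrac12x^TT(1/f)x\}, \tag{1.2}$$
and then correct by importance sampling. The data enter (1.2) only through the $n$ sums $\sum_t x_tx_{t+j}$, which can be computed in advance. Knowing these sums is equivalent to knowing the periodogram at all frequencies,
$$I(\lambda)=|X(e^{i\lambda})|^2,\qquad X(z)=\sum_{t=0}^{n-1}x_tz^t .$$
Only the correction step goes back to the raw data.

Does that step merely repair one formula, or does it restore information that the periodogram has lost? For a prior $\Pi$ with exact posterior $\Pi_x$, define
$$\Delta_n(\Pi)=\inf_q\ \mathbb E\,\|\Pi_x-q(\cdot\mid I)\|_{TV}.$$
The infimum is over all Markov kernels, the expectation is over $f\sim\Pi$ and $x\sim p(\cdot|f)$, and total variation takes values in $[0,1]$. This is a Bayesian counterpart of the insufficiency of Le Cam (1974). We prove that
$$\sup_{\Pi\text{ on }\mathcal F}\Delta_n(\Pi)\to0\quad\text{if and only if}\quad\beta>1/4,$$
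and that the limit is $1$ when $\beta<1/4$.

The closest earlier results require smoothness $1/2$ or more. CRL show that their weights become constant for a particular FEXP prior, supported on a Sobolev ball of index greater than $2$. Under short memory, the Whittle log-likelihood is within $O_P(1)$ of the exact one on Sobolev balls of index $1/2$ (Coursol and Dacunha-Castelle, 1982; Dzhaparidze, 1986); see Choudhuri et al. (2004) for a related contiguity theorem. Golubev et al. (2010) prove Le Cam equivalence with independent Gaussian observations for Sobolev index above $1/2$, by a non-constructive argument. Subba Rao and Yang (2021) express the error of the Whittle likelihood through predictions outside the sample. We know of no earlier posterior approximation below smoothness $1/2$, nor of a lower bound that applies to all functions of the periodogram.

Section 2 gives the positive result and explains why the determinant in (1.2) must be changed. Section 3 gives the negative result. The proofs are in two appendices.

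We identify a vector $y\in\mathbb C^n$ with the polynomial $Y(z)=\sum y_tz^t$, viewed as an element of $L^2$ of the unit circle. The orthogonal projection on these polynomials is $P$, and $Q=\mathrm{Id}-P$. Functions act on $L^2$ by multiplication. For an operator $A$, $\|A\|$ is the operator norm and $|A|_p$ is the $\ell^p$ norm of the singular values.

## 2. Approximation from the periodogram

### 2.1. Principle

We keep the quadratic form in (1.2), and normalise it to a probability density:
$$\check p(x|f)=(2\pi)^{-n/2}\{\det T(1/f)\}^{1/2}\exp\{-\tfrac12x^TT(1/f)x\}.$$
This density is familiar as a Gaussian Gibbs law with zero boundary conditions (e.g. Künsch, 1981). The approximate posterior $\check\Pi_x(df)\propto\check p(x|f)\Pi(df)$ is a function of $I$. The importance weight and its relative variance are
$$w(f,x)=\frac{p(x|f)}{\check p(x|f)},\qquad V_n(x)=\frac{\mathrm{Var}^{\check\Pi_x}(w)}{(\mathbb E^{\check\Pi_x}w)^2}.$$

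**Theorem 1.** *Let $\beta>1/4$. There are $C,\kappa>0$, depending only on $(\beta,L,\bar d)$, such that for every $n$ and every prior $\Pi$ on $\mathcal F$,*
$$\mathbb P\{V_n(x)>n^{-\kappa}\}\le Cn^{-\kappa},\qquad \Delta_n(\Pi)\le\mathbb E\|\Pi_x-\check\Pi_x\|_{TV}\le Cn^{-\kappa/2},$$
*where $f\sim\Pi$ and $x\sim p(\cdot|f)$.*

Only the support of the prior is restricted. The prior may depend on $n$, involve any number of FEXP coefficients, or produce a multimodal posterior. The probability is prior predictive, whereas the theorem of CRL is stated under a fixed true density.

Since the bound is uniform in $\Pi$, Le Cam's randomisation criterion (Le Cam and Yang, 2000, Chap. 2) gives a frequentist consequence. Observing $I$ is asymptotically equivalent to observing $x$, uniformly over $\mathcal F$.

### 2.2. The role of the determinant

Theorem 1 is false for $\tilde p$ when $\beta\le1/2$. Let $s=cn^{-\beta}$ with $c$ small, and put equal prior mass on
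$$f_0=1,\qquad f_1=m^{-1}e^{s\cos n\lambda},\qquad\text{where } m=\int e^{s\cos\lambda}=1+s^2/4+O(s^4).$$
Both densities belong to $\mathcal F$. Moreover $T(f_1)=\mathrm{Id}$ and $T(1/f_1)=m^2\,\mathrm{Id}$. The exact posterior therefore equals the prior, while
$$\log\frac{\tilde p(x|f_1)}{\tilde p(x|f_0)}=-\frac{m^2-1}{2}\,x^Tx=-\frac{ns^2}{4}\{1+o_P(1)\}.$$
This does not vanish for $\beta\le1/2$. Whittle's normalisation, which replaces $\log\det T(f)$ by $n\int\log f$, gives $-ns^2/8$ and also fails. For $\check p$ the log-ratio is $-(m^2-1)(x^Tx-n)/2+O(ns^4)$, which vanishes for $\beta>1/4$.

In general, $\log(p/\tilde p)$ is a nonnegative quadratic form. Controlling its mean takes half a derivative, but controlling its variance takes only a quarter, and the new determinant removes the mean. The same exponents occur in Peller's theorem that Hankel operators with $|\cdot|_p$ finite are those whose symbols have $1/p$ derivatives in $L^p$ (Peller, 2003). That theorem suggested our proof, although we do not use it.

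For a fixed FEXP density, the formula of Widom (1973) gives
$$\log\det T(f^{\pm1})=\pm n\xi_0+d^2\log n+\frac14\sum_{j=1}^kj\xi_j^2+d\sum_{j=1}^k\xi_j+\log\frac{G(1\mp d)^2}{G(1\mp2d)}+o(1),$$
where $G$ is Barnes' function. Passing from $\tilde p$ to $\check p$ thus reverses the sign of the three middle terms in the log-likelihood, and changes the last one. We do not claim that this expansion is uniform over $\mathcal F$. Theorem 1, like the theorem of CRL, uses the exact determinant.

## 3. Information outside the periodogram

**Theorem 2.** *Let $0<\beta\le1/4$ and $L>0$. For large $n$ there are priors $\Pi_n$ on $\mathcal F(\beta,L,0)$, supported on FEXP densities of order $k=\lceil(n\log n)^{2/3}\rceil$, such that*
$$\liminf_n\Delta_n(\Pi_n)>0\quad\text{if }\beta=1/4,\qquad\qquad\Delta_n(\Pi_n)\to1\quad\text{if }\beta<1/4.$$
*These densities satisfy (1.1) even with $L^\infty$ in place of $L^4$.*

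For $\beta<1/4$, every proposal computed from the periodogram therefore has importance weights whose relative variance tends to infinity in probability. This includes the exact posterior given $I$.

The difficulty is that $I$ almost determines the data. For almost every $x$, only finitely many series have the same periodogram. They are obtained, up to sign, by reflecting zeros of $X$ across the unit circle, which is the classical ambiguity of phase retrieval (Walther, 1963). We show that there are of order $k$ places near the circle where a zero can be reflected at bounded cost in probability. Each reflection changes the likelihood slightly, and together they change the posterior.

## 4. Conclusion

Above smoothness $1/4$, a change of determinant makes the correction step asymptotically unnecessary for every prior. At and below $1/4$, the raw data can be indispensable.

We have not optimised the exponent $\kappa$, and have assumed a known mean. Theorem 2 concerns the whole posterior. It does not rule out good approximations to low-dimensional marginals, nor Le Cam equivalence of $x$ and $I$ below $1/4$, which is a weaker property than $\sup_\Pi\Delta_n(\Pi)\to0$.

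## Appendix A: Proof of Theorem 1

Constants depend only on $(\beta,L,\bar d)$. We may assume that $n$ is large, and we write $\ell=\log n$. By the Besov embedding $B^\beta_{4,\infty}\subset C^{\beta-1/4}$, the functions $h$ in (1.1) lie in a Hölder ball of exponent $\beta_0=\beta-1/4$. For $f,g\in\mathcal F$ with parameters $(d,h)$ and $(d',h')$, put
$$\rho(f,g)=|d-d'|+\|h-h'\|_\infty .$$

We have $c\le f\le C|\lambda|^{-2\bar d}$ and $\|Y\|_\infty^2\le n\|Y\|^2$. Splitting $\int f|Y|^2$ at $|\lambda|=1/n$ gives
$$\|T(f)^{-1}\|\le C,\qquad\|T(f)\|\le Cn^{2\bar d}. \tag{A.1}$$
For $u\sim N(0,\mathrm{Id})$ and symmetric $B$, we use the standard bounds
$$\mathbb E\,e^{t(u^TBu-\operatorname{tr}B)}\le e^{2t^2|B|_2^2}\quad\text{if }|t|\,\|B\|\le1/4, \tag{A.2}$$
$$\mathbb P(|u^TBu-\operatorname{tr}B|>t)\le2\exp\{-\tfrac18\min(t^2/|B|_2^2,\ t/\|B\|)\}. \tag{A.3}$$

### A.1. The error matrix

Let $M(f)=T(1/f)-T(f)^{-1}$ and $A(f)=T(f)^{1/2}M(f)T(f)^{1/2}$. Then
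$$2\log w(f,x)=x^TM(f)x-\log\det\{\mathrm{Id}+A(f)\}. \tag{A.4}$$
Define $K_f=f^{1/2}Pf^{-1/2}-f^{-1/2}Pf^{1/2}$. This is the Hilbert–Schmidt operator with kernel
$$K_f(\lambda,\mu)=2D_n(\lambda-\mu)\sinh\frac{\log f(\lambda)-\log f(\mu)}2,\qquad D_n(t)=\sum_{j=0}^{n-1}e^{ijt}.$$
If $y=T(f)^{-1}x$, then $P(fY)=X$, so $K_ff^{1/2}Y=f^{1/2}Y-f^{-1/2}X$. The squared norm of this function is $x^*M(f)x$. Hence
$$M(f)=G_f^*G_f\ge0,\qquad G_f=K_ff^{1/2}T(f)^{-1}. \tag{A.5}$$

**Lemma 1.** *There is $\gamma>0$ such that the following hold for $f,g\in\mathcal F$ with $\rho(f,g)\le\varepsilon$, where $1/n\le\varepsilon\le\ell^{-2}$.*

*(a) $(1-C\varepsilon\ell)T(f)\le T(g)\le(1+C\varepsilon\ell)T(f)$, and $\|M(f)-M(g)\|\le C\varepsilon\ell$.*

*(b) $|A(f)|_2\le C\ell$, and $|T(f)^{1/2}\{M(f)-M(g)\}T(f)^{1/2}|_2\le C\varepsilon^\gamma\ell^2$.*

*(c) For each $m\ge1$ there is $f^{[m]}\in\mathcal F$ with $\rho(f,f^{[m]})\le Cm^{-\beta_0}$ and $\operatorname{tr}A(f^{[m]})\le Cm^2\ell$.*

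*Proof.* (a) Let $N=3/(1-2\bar d)$. For $|\lambda|\ge n^{-N}$ we have $|\log(g/f)|\le C\varepsilon\ell$. The remaining interval contributes at most $Cn^{-2}\|Y\|^2$ to $\int(f+g+1/f+1/g)|Y|^2$. Therefore $\|T(1/f)-T(1/g)\|\le C\varepsilon\ell$, and
$$\|(g^{1/2}-f^{1/2})Y\|\le C\varepsilon\ell\,\|f^{1/2}Y\|. \tag{A.6}$$
With (A.1), these bounds give (a).

(b) Put $s=|\log\{r(\lambda)/r(\mu)\}|$ and $v=h-h'$, and fix $d_1\in(\bar d,1/2)$. For any $f,g\in\mathcal F$, the mean value theorem gives the pointwise bound
$$|K_f-K_g|\le C|D_n|\,e^{\bar ds}\{|d-d'|s+|v(\lambda)-v(\mu)|\}\le CH_1+C\rho(f,g)H_2, \tag{A.7}$$
where
$$H_1=|D_n(\lambda-\mu)|\,|v(\lambda)-v(\mu)|,\qquad H_2=|D_n(\lambda-\mu)|\sinh(d_1s).$$

Consider $H_2$ first. If $|\lambda|\le|\mu|$, then $s\le\log|\mu/\lambda|$ and $|D_n(\lambda-\mu)|\le C\min\{n,(|\mu|-|\lambda|)^{-1}\}$. Treating $|\lambda|\le|\mu|/2$ and $|\lambda|>|\mu|/2$ separately, we get
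$$H_2\le C\min(n,|\mu|^{-1})\,|\mu/\lambda|^{d_1}.$$
Since $2d_1<1$, integration gives $|H_2|_4^2\le|H_2|_2^2\le C\ell$.

For $H_1$, fix $\alpha\in(1/4,\beta)$ and set $\gamma=1-\alpha/\beta$. For $|t|\le\pi$,
$$\omega(t):=\|H_1(\cdot,\cdot+t)\|_{L^4}\le C\min\{\rho(f,g),|t|^\beta\}/|t|\le C\rho(f,g)^\gamma|t|^{\alpha-1}.$$
Now $|H_1|_4^4$ is the integral of $H_1(\lambda_1,\lambda_2)H_1(\lambda_2,\lambda_3)H_1(\lambda_3,\lambda_4)H_1(\lambda_4,\lambda_1)$. Fix the differences between the $\lambda_i$ and apply Hölder's inequality in their common translation. Young's inequality then gives
$$|H_1|_4^4\le\|\omega*\omega\|_{L^2}^2\le\|\omega\|_{L^{4/3}}^4\le C\rho(f,g)^{4\gamma}.$$
The last step uses $\alpha>1/4$.

The same fourfold integral shows that replacing a kernel by a pointwise bound on its modulus can only increase $|\cdot|_4$. Since $K_1=0$, we obtain
$$|K_f-K_g|_4\le C\rho(f,g)^\gamma\ell^{1/2},\qquad|K_f|_4\le C\ell^{1/2}.$$
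Let $U=f^{1/2}T(f)^{-1/2}$, which is an isometry, and $U'=g^{1/2}T(g)^{-1}T(f)^{1/2}$. By (a) and (A.6), $\|U-U'\|\le C\varepsilon\ell$. By (A.5),
$$A(f)=(K_fU)^*K_fU,\qquad T(f)^{1/2}M(g)T(f)^{1/2}=(K_gU')^*K_gU'.$$
The inequality $|B_1B_2|_2\le|B_1|_4|B_2|_4$ now proves (b).

(c) Keep $d$, and replace $h(\lambda)$ by its average over $[\lambda-1/m,\lambda+1/m]$. The new function satisfies (1.1), is within $Cm^{-\beta_0}$ of $h$, and has Lipschitz constant at most $Lm$. Apply (A.7) to $f^{[m]}$ and $1$. Then $H_1\le Cm$, so $\operatorname{tr}A(f^{[m]})\le|K_{f^{[m]}}|_2^2\le Cm^2\ell$. ∎

### A.2. A crude uniform bound on the weights

Let $m=n^{(1-2\bar d)/4}$. A Hölder ball of exponent $\beta_0$ has $\varepsilon$-entropy $O(\varepsilon^{-1/\beta_0})$ in supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). With Lemma 1(c) and (A.1), this gives at most $e^{Cm}$ densities $g_i\in\mathcal F$ such that $\operatorname{tr}M(g_i)\le Cm^2\ell$ and every $f\in\mathcal F$ is within $Cm^{-\beta_0}$ of some $g_i$.

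Whichever density in $\mathcal F$ generates $x$, the nonnegative form $x^TM(g_i)x$ has mean at most $Cn^{2\bar d}m^2\ell$. By (A.3) and a union bound, with probability at least $1-Ce^{-m}$ all these forms are at most $Cn^{2\bar d}m^3\ell=Cn\ell/m$. By Markov's inequality, $x^Tx\le nm^{\beta_0/2}$ with probability at least $1-Cm^{-\beta_0/2}$. On these two events, Lemma 1(a) yields
$$\sup_{f\in\mathcal F}x^TM(f)x\le Cn\ell m^{-\beta_0/2}.$$
Also $0\le\log\det\{\mathrm{Id}+A(f)\}\le n^{1/2}|A(f)|_2\le Cn^{1/2}\ell$. Hence, for some $\varepsilon_0\in(0,1)$, the event
$$\Omega_1=\Big\{\sup_{f\in\mathcal F}|\log w(f,x)|\le n^{1-\varepsilon_0}\Big\}$$
has probability at least $1-Cn^{-\varepsilon_0}$.

### A.3. Localisation

We use Le Cam's device of discretising a preliminary estimator. Set $a=\varepsilon_0/7$ and $J=\lceil n^{a/2}\rceil$. The series $x_t-x_{t-1}$ has the bounded spectral density $r^2f$. Let $\mathbf c(f)\in\mathbb R^J$ collect its autocovariances at lags $0,\dots,J-1$, and let $\hat{\mathbf c}$ be the usual unbiased estimator. Each coordinate of $\hat{\mathbf c}$ is a Gaussian quadratic form with $\|B\|\le C/n$ and $|B|_2^2\le C/n$. By (A.3),
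$$\mathbb P_f\{\|\hat{\mathbf c}-\mathbf c(f)\|_\infty>n^{-3a}\}\le2Je^{-cn^{1-6a}}. \tag{A.8}$$

Partition $\mathbb R^J$ into cubes of side $n^{-2a}$. Let $\Omega_2$ be the event that $\hat{\mathbf c}$ is further than $n^{-3a}$ from every face. If the grid is translated uniformly at random, $\Omega_2$ fails with probability at most $2Jn^{-a}$, whatever $x$ is. We may therefore fix a translation with $\mathbb P(\Omega_2^c)\le2Jn^{-a}$. A *cell* is the set of $f\in\mathcal F$ with $\mathbf c(f)$ in a given cube.

Cells have $\rho$-diameter at most $n^{-\eta}$ for some $\eta\in(0,1)$. To see this, note that the functions $r^2f$ lie in a Hölder ball of exponent $\beta_0$. Approximation by Fejér means shows that, for $f,g$ in the same cell,
$$\|r^2(f-g)\|_\infty\le CJ^{-\beta_0}+2Jn^{-2a}\le Ct^3,\qquad t=J^{-\beta_0/3}.$$
Thus $|\log(f/g)|\le Ct$ for $|\lambda|\ge t$. Comparing the values at $t$ and $2t$ gives $|d-d'|\le Ct^{\beta_0}$. It follows that $|h-h'|\le Ct^{\beta_0}\ell$ for $|\lambda|\ge t$, and then everywhere by Hölder continuity.

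### A.4. The weights within a cell

Choose $f_*$ in a nonempty cell $\mathcal C$. Put $g=f_*^{[m]}$, now with $m=n^{\eta/4}$, and define
$$2\log w_{\mathcal C}(x)=x^TM(g)x-\log\det\{\mathrm{Id}+T(f_*)M(g)\}.$$
For $f\in\mathcal C$, let
$$u=T(f)^{-1/2}x,\qquad A'=T(f)^{1/2}M(g)T(f)^{1/2},\qquad B=A(f)-A'.$$
Write $\Psi(A)=\operatorname{tr}A-\log\det(\mathrm{Id}+A)$. By (A.4),
$$Z(f,x):=2\log\frac{w(f,x)}{w_{\mathcal C}(x)}=u^TBu-\operatorname{tr}B+e_1+e_2,$$
where
$$e_1=\Psi(A(f))-\Psi(A'),\qquad e_2=\log\frac{\det\{\mathrm{Id}+T(f_*)M(g)\}}{\det\{\mathrm{Id}+T(f)M(g)\}}.$$

Since $\rho(f,g)\le Cm^{-\beta_0}$, Lemma 1(b) gives $|B|_2\le Cm^{-\beta_0\gamma}\ell^2$. On nonnegative matrices, $\Psi$ has gradient $A(\mathrm{Id}+A)^{-1}$, so $|e_1|\le C\ell|B|_2$.

To bound $e_2$, write the determinants as $\det\{\mathrm{Id}+M(g)^{1/2}T(\cdot)M(g)^{1/2}\}$. Comparing $T(f_*)$ with $T(f)$, and then $T(f)$ with $T(g)$, by Lemma 1(a) gives
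$$|e_2|\le Cn^{-\eta}\ell\operatorname{tr}A'\le Cn^{-\eta}\ell\operatorname{tr}A(g)\le Cn^{-\eta/2}\ell^2.$$
Consequently, by (A.2), there is $\kappa_1>0$ such that
$$\mathbb E_f\cosh Z(f,x)\le1+Cn^{-\kappa_1}\qquad\text{for every }f\in\mathcal F. \tag{A.9}$$

### A.5. End of the proof

Given $x$, draw $f$ and $f'$ independently from the exact posterior. Since $\Pi_x\propto w\,\check\Pi_x$, we have $1+V_n=\mathbb E^{\Pi_x}(w)\,\mathbb E^{\Pi_x}(1/w)$. By symmetry,
$$V_n(x)=\mathbb E(\cosh\Lambda-1\mid x),\qquad\Lambda=\log w(f,x)-\log w(f',x).$$
Both $(f,x)$ and $(f',x)$ have the joint law of the model, so (A.8) and (A.9) apply to each.

If $f$ and $f'$ lie in the same cell, then $\Lambda=\{Z(f,x)-Z(f',x)\}/2$. By convexity, $2\cosh\Lambda\le\cosh Z(f,x)+\cosh Z(f',x)$. If they lie in different cells and $\Omega_2$ holds, then the event in (A.8) occurs for at least one of them. Therefore
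$$\mathbb E(V_n1_{\Omega_1\cap\Omega_2})\le Cn^{-\kappa_1}+4J\exp(2n^{1-\varepsilon_0}-cn^{1-6a})\le Cn^{-\kappa_1},$$
because $6a<\varepsilon_0$. Markov's inequality proves the first assertion. The second follows from $\|\Pi_x-\check\Pi_x\|_{TV}\le\min(1,V_n^{1/2})$. ∎

## Appendix B: Proof of Theorem 2

### B.1. The prior and the likelihood

Let $\mathcal B$ be the set of integers in $[k/8,3k/8]$. Put $\omega_b=2\pi b/k$ and $\psi(t)=(1-|t|)_+$, and define
$$v_0(\lambda)=2\cos k\lambda,\qquad v_b(\lambda)=\frac2k\sum_{|j|<k}\psi(j/k)\cos(j\omega_b)e^{ij\lambda}\quad(b\in\mathcal B).$$
Each $v_b$ is $1/k$ times the sum of two Fejér kernels, centred at $\pm\omega_b$. Hence, for $b,b'\in\mathcal B$,
$$v_b\ge0,\qquad\sum_{b\in\mathcal B}v_b\le1,\qquad\int v_b=2/k,\qquad v_b(\omega_{b'})=1_{b=b'}. \tag{B.1}$$

Fix $\tau>0$ and $0<\epsilon\le1$, to be chosen at the end. The prior is the law of $f_\theta=e^{h_\theta}$, where
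$$h_\theta=k^{-1/4}(\tau v_0+\epsilon v_\theta),\qquad v_\theta=\sum_{b\in\mathcal B}\theta_bv_b,$$
and the $\theta_b$ are independent with density $\varphi(t)\propto(1-t^2)_+^3$. The map $\theta\mapsto f_\theta$ is injective. By Bernstein's inequality, the Hölder-$\beta$ norm of $h_\theta$ is at most
$$C(\tau+\epsilon)k^{\beta-1/4}. \tag{B.2}$$

For $h=h_\theta$ and $f=e^h$,
$$K_f=\int_{-1/2}^{1/2}e^{sh}(hP-Ph)e^{-sh}\,ds.$$
The operator $hP-Ph=QhP-PhQ$ has rank at most $4k$ and norm $O(k^{-1/4})$, so $|hP-Ph|_4=O(1)$. The factors $e^{\pm sh}$, $f^{1/2}$ and $T(f)^{-1}$ are within $O(k^{-1/4})$ of the identity. Thus (A.5) gives
$$|M(f)-PhQhP|_2=O(k^{-1/4})\qquad\text{uniformly in }\theta .$$

We have $\log p=\log\tilde p+\frac12x^TM(f)x$, and $\tilde p$ depends on $x$ only through $I$. Define the real vector $S(x)$ by
$$S_b(x)=\langle Qv_0X,\,Qv_bX\rangle,\qquad b\in\mathcal B.$$
Expanding $\|Qh_\theta X\|^2$ gives
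$$\log p(x|f_\theta)=a_1(\theta,I)+a_2(x)+\tau\epsilon k^{-1/2}\langle\theta,S(x)\rangle+R(\theta,x),\qquad\mathbb ER^2\le\epsilon^4+o(1). \tag{B.3}$$
Here $R$ is the remaining quadratic form, centred given $\theta$, with its mean included in $a_1$. The variance bound holds because $\epsilon^2k^{-1/2}Pv_\theta Qv_\theta P$ has rank at most $2k$ and norm at most $\epsilon^2k^{-1/2}$.

### B.2. Reflection of zeros

The next lemma says that $S$ cannot be predicted accurately from $I$.

**Lemma 2.** *For each $\eta>0$ there is $\delta>0$ such that, for all spectral densities $f_n$ with $\|\log f_n\|_\infty\to0$ and all measurable maps $s_n$,*
$$\limsup_n\ \mathbb P_{f_n}\{\|S(x)-s_n(I)\|_1\le\delta k\}\le2\eta .$$

*Proof.* Write $f=f_n$, $T=T(f)$ and $s=s_n(I)$. Note that $\|T-\mathrm{Id}\|\to0$.

*Step 1: an involution.* Let $X^\sharp(z)=z^{n-1}X(1/z)$ be the time-reversed polynomial. For $|a|<1$ with $\operatorname{Im}a>0$, let $\mathcal V_a=\{x\in\mathbb R^n:X(a)=0\}$. For $x\in\mathcal V_a$, put
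$$\tilde X=B_aX^\sharp,\qquad B_a(z)=\frac{(z-a)(z-\bar a)}{(1-\bar az)(1-az)}.$$
If $X=(z-a)(z-\bar a)X_1$, then $\tilde X=(z-a)(z-\bar a)z^{n-3}X_1(1/z)$. Also $|\tilde X|=|X|$ on the circle. So $x\mapsto\tilde x$ is an orthogonal involution of $\mathcal V_a$ that preserves $I$. It reflects one conjugate pair of zeros and then reverses time.

Let $P_-$ be the projection on negative frequencies, and put $L_b(X)=\langle P_-v_0X,P_-v_bX\rangle$. Since $v_0$ and $v_b$ are even, $S_b(x)=L_b(X)+L_b(X^\sharp)$.

Let $H^2$ be the Hardy space, and $\Gamma$ the projection on $H^2\ominus B_aH^2$. This space is spanned by $e_a$ and $e_{\bar a}$, where $e_a(z)=(1-|a|^2)^{1/2}/(1-\bar az)$. Since $B_aP_-\overline{B_a}=P_-+\Gamma$,
$$L_b(X/B_a)=L_b(X)+m_b(x),\qquad m_b(x)=\langle\Gamma v_0X,\Gamma v_bX\rangle .$$
Using $X^\sharp=\tilde X/B_a$ and $\tilde X^\sharp=X/B_a$, we obtain
$$S_b(\tilde x)-S_b(x)=m_b(x)-m_b(\tilde x). \tag{B.4}$$

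*Step 2: zeros near $e^{i\omega_b}$.* Take any sequence $b=b_n\in\mathcal B$. For piecewise continuous, exponentially decaying $\phi$, set
$$W_n(\phi)=k^{-1/2}\sum_tx_te^{it\omega_b}\phi(t/k).$$
Since $k/n\to0$ and $2\omega_b\in[\pi/2,3\pi/2]$, computing covariances shows that these variables converge jointly in law to $W(\phi)$, where $W$ is circular complex white noise on $(0,\infty)$.

In particular, $k^{-1/2}X(e^{i\omega_b-\zeta/k})=W_n(e^{-\zeta\,\cdot})$ converges to the Gaussian analytic function on $\operatorname{Re}\zeta>0$ with covariance $1/(\zeta+\bar\zeta')$. The convergence holds in the locally uniform topology, since second moments are locally bounded. The limit has the law of
$$\frac{\sqrt2}{\zeta+1}\sum_{j\ge0}g_j\Big(\frac{\zeta-1}{\zeta+1}\Big)^j,$$
with independent standard complex Gaussian $g_j$. By Peres and Virág (2005, Theorem 2), $\sum g_jz^j$ has no zero in $|z|<t$ with probability $\prod_{j\ge1}(1-t^{2j})$, which tends to $0$ as $t\to1$.

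Hurwitz's theorem therefore gives a compact disc $\mathcal D\subset\{\operatorname{Re}\zeta>0\}$, depending only on $\eta$, with the following property. For large $n$ and each $b$, with probability at least $1-\eta/2$, $X$ has a zero in
$$\mathcal D_b=\{e^{i\omega_b-\zeta/k}:\zeta\in\mathcal D\}.$$

Let $\mathbb P_a$ be the law of $x$ given $X(a)=0$, which has density proportional to $p(x|f)$ on $\mathcal V_a$. Let $p_a$ be the density of $X(a)$ at $0$. For a set $E$ of pairs $(a,x)$, the Kac–Rice formula reads
$$\nu_b(E):=\mathbb E\sum_{a\in\mathcal D_b:\,X(a)=0}1_E(a,x)=\int_{\mathcal D_b}p_a\,\mathbb E_a\{|X'(a)|^21_E(a,x)\}\,da. \tag{B.5}$$
In this setting it is the area formula. Given $x_2,\dots,x_{n-1}$, the equation $X(a)=0$ defines a map $a\mapsto(x_0,x_1)$ with Jacobian $|X'(a)|^2/\operatorname{Im}a$.

The area of $\mathcal D_b$ is $O(k^{-2})$, $p_a=O(k^{-1})$, and $\mathbb E_a|X'(a)|^4=O(k^6)$. By Cauchy–Schwarz,
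$$\nu_b(E)\le C_{\mathcal D}\sup_{a\in\mathcal D_b}\mathbb P_a\{(a,x)\in E\}^{1/2}. \tag{B.6}$$

*Step 3: good zeros.* For $0<c<1$, call a zero $a\in\mathcal D_b$ of $X$ *good* if

1. $|\tilde X'(a)|^2p(\tilde x|f)\ge c\,|X'(a)|^2p(x|f)$;
2. $|S_b(\tilde x)-S_b(x)|\ge2c$;
3. $\|S(\tilde x)-S(x)\|_1\le k^{3/4}$;
4. $\tilde X$ has at most $1/c$ zeros in $\mathcal D_b$.

We show that, for some $c$ depending only on $\eta$,
$$\mathbb P(X\text{ has a good zero in }\mathcal D_b)\ge1-\eta\qquad\text{for all large }n\text{ and all }b. \tag{B.7}$$

The zeros of $\tilde X$ in $\mathcal D_b$ are $a$ and those of $X^\sharp$. The polynomial $X^\sharp$ has the same law as $X$, so by (B.6) it has at most $C_{\mathcal D}$ zeros there on average. Markov's inequality thus deals with condition 4. By (B.6), it remains to make the $\mathbb P_a$-probability that conditions 1–3 fail uniformly small.

Take $a=e^{i\omega_b-\zeta_n/k}$ with $\zeta_n\to\zeta\in\mathcal D$. Under $\mathbb P_a$, the covariance matrices of both $x$ and $\tilde x$ are within $o(1)$, in operator norm, of the projection on $\mathcal V_a$. Hence the $W_n(\phi)$ formed from either vector converge to $W(\phi)$ conditioned on $W(\phi_0)=0$, where $\phi_0(t)=e^{-\zeta t}$.

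These two limits are independent. Up to negligible terms, the $W_n(\phi)$ and the constraint $X(a)=0$ involve only the first $n/3$ coordinates of the vector concerned. Since $B_a$ is analytic and bounded by one in the disc, the first $n/3$ coordinates of $\tilde x$ are the image of the last $n/3$ coordinates of $x$ under a linear contraction. The cross-covariances therefore vanish in the limit.

*Condition 1.* We have $aX'(a)=k^{3/2}W_n(te^{-\zeta_nt})$, and $te^{-\zeta t}$ is not proportional to $\phi_0$. So $k^{-3/2}|X'(a)|$ and $k^{-3/2}|\tilde X'(a)|$ converge in law to positive finite variables.

Let $T_a$ be the compression of $T$ to $\mathcal V_a$. The involution preserves $\int f|X|^2$, and so commutes with $T_a$. By block inversion, the compression of $T^{-1}$ differs from $T_a^{-1}$ by a matrix of rank at most $2$. Its norm is $o(1)$, since both are close to the identity. Thus $p(\tilde x|f)/p(x|f)\to1$ in $\mathbb P_a$-probability.

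*Condition 2.* For $Y\in L^2$ with Fourier coefficients $y_j$, we have $\langle Y,e_a\rangle=(1-|a|^2)^{1/2}\sum_{j\ge0}y_ja^j$. Using $X(a)=0$ and $a^k=e^{-\zeta_n}$, we find
$$\langle v_0X,e_a\rangle=(2\operatorname{Re}\zeta)^{1/2}W_n(\phi_1)+o_P(1),\qquad\phi_1(t)=e^{-\zeta(t-1)}1_{t\ge1},$$
$$\langle v_bX,e_a\rangle=(2\operatorname{Re}\zeta)^{1/2}W_n(\phi_2)+o_P(1),\qquad\phi_2(t)=\int_0^\infty\psi(u-t)e^{-\zeta u}\,du.$$
In the second line, one exponential in the cosine defining $v_b$ gives a Riemann sum for $\phi_2$. The other gives a sum oscillating at frequency $2\omega_b$, which is negligible by summation by parts.

The vectors $e_a$ and $e_{\bar a}$ are asymptotically orthonormal, and replacing $a$ by $\bar a$ conjugates these inner products. Hence $m_b(x)$ converges in law to
$$4\operatorname{Re}\zeta\ \operatorname{Re}\{W(\phi_1)\overline{W(\phi_2)}\}\qquad\text{conditioned on }W(\phi_0)=0.$$
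The functions $\phi_0,\phi_1,\phi_2$ are linearly independent: only $\phi_1$ has a jump, and $\phi_2'+\zeta\phi_2=\psi\ne0$ while $\phi_0'+\zeta\phi_0=0$. So the limit law has no atoms. By (B.4), $S_b(\tilde x)-S_b(x)$ converges to the difference of two independent variables with this law, which is almost surely nonzero.

*Condition 3.* For large $n$ and bounded $v$, $\mathbb E_a\|\Gamma vX\|^2\le2\operatorname{tr}(\Gamma v^2\Gamma)$, and likewise for $\tilde X$. Since $\Gamma$ has rank $2$, (B.1) gives
$$\mathbb E_a\|\Gamma v_0X\|^2\le16,\qquad\sum_{b'\in\mathcal B}\mathbb E_a\|\Gamma v_{b'}X\|^2\le4.$$
By (B.4) and Cauchy–Schwarz, $\mathbb E_a\|S(\tilde x)-S(x)\|_1\le Ck^{1/2}$. So condition 3 fails with probability $O(k^{-1/4})$.

All the limit laws above depend only on $\zeta$, and do so continuously. By compactness of $\mathcal D$, a small enough $c$ makes the failure probabilities as small as required, uniformly in $b$ and $a\in\mathcal D_b$, for large $n$. This proves (B.7).

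*Step 4: counting.* Define
$$F=\{\|S-s\|_1\le\delta k\},\qquad F'=\{\|S-s\|_1\le2\delta k\},\qquad E_b=\{|S_b-s_b|\ge c\}.$$
Suppose that $x\in F\setminus E_b$ and that $a\in\mathcal D_b$ is a good zero. The involution leaves $s$ unchanged, so conditions 2 and 3 give $\tilde x\in F'\cap E_b$ for large $n$.

Change variables from $x$ to $\tilde x$ in (B.5). Lebesgue measure on $\mathcal V_a$ is preserved, and condition 1 compares the two densities. Using (B.7) first and condition 4 last, we get
$$\begin{aligned}\mathbb P(F\setminus E_b)-\eta&\le\nu_b\{x\in F\setminus E_b,\ a\text{ good}\}\\&\le c^{-1}\nu_b\{x\in F'\cap E_b,\ X\text{ has at most }1/c\text{ zeros in }\mathcal D_b\}\\&\le c^{-2}\,\mathbb P(F'\cap E_b).\end{aligned}$$
Thus $\mathbb P(F)\le\eta+2c^{-2}\mathbb P(F'\cap E_b)$. On $F'$, at most $2\delta k/c$ of the events $E_b$ occur. Averaging over $b$, with $|\mathcal B|\ge k/5$, gives $\mathbb P(F)\le\eta+20\delta/c^3$. Take $\delta=\eta c^3/20$. ∎

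### B.3. Spread of the posterior

Let $\pi_x$ be the posterior density of $\theta$. For a vector $e$ with coordinates $\pm|\mathcal B|^{-1/2}$, put $J_e(x)=\int(\partial_e\log\pi_x)^2\pi_x\,d\theta$, and let $J(x)=\max_eJ_e(x)$. We claim that $\mathbb EJ\le C$ for large $n$, with $C$ absolute.

The density $\pi_x$ is $C^2$ with compact support. Integration by parts gives
$$J_e(x)=\int\Big\{-\frac1{|\mathcal B|}\sum_b(\log\varphi)''(\theta_b)-\partial_e^2\log p(x|f_\theta)\Big\}\pi_x\,d\theta .$$
The first term does not depend on $e$, and its expectation is $-\int(\log\varphi)''\varphi\,dt<\infty$.

For the second term, let $\dot h=\epsilon k^{-1/4}\sum_be_bv_b$. By (B.1), $\int\dot h^2\le2k^{-3/2}$. Write $T=T(f_\theta)$, $T_j=T(f_\theta\dot h^j)$ and $y=T^{-1}x$. Then
$$\begin{aligned}-\partial_e^2\log p&=\tfrac12\operatorname{tr}(T^{-1}T_2)+y^TT_1T^{-1}T_1y-\tfrac12\operatorname{tr}\{(T^{-1}T_1)^2\}-\tfrac12y^TT_2y\\&\le C(n+\|Y\|_\infty^2)\,k^{-3/2}.\end{aligned}$$
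Given $\theta$, each value of $Y$ on the circle is Gaussian with variance at most $2n$. Bernstein's inequality reduces the supremum to a grid of $O(n)$ points, so $\mathbb E\|Y\|_\infty^2\le Cn\log n$. Since $k^{3/2}\ge n\log n$, the claim follows.

Let $\Phi$ be an affine function of $\theta$ with $\partial_e\Phi\ge\sigma>0$, and let $\Phi_t$ be its truncation to $[-t,t]$. Then
$$\sigma\,\Pi_x(|\Phi|\le t)\le\int(\partial_e\Phi_t)\,\pi_x\,d\theta=-\int\Phi_t\,\partial_e\pi_x\,d\theta\le t\,J(x)^{1/2}. \tag{B.8}$$

### B.4. End of the proof

Under the prior predictive law, let $x$ and $x'$ be conditionally independent copies given $I$. We may realise $x'$ as a function of $I$ and an independent uniform variable. Condition on that variable and on the $\theta$ that generated $x$. Lemma 2 applies uniformly, because it holds for arbitrary sequences, and gives
$$\mathbb P\{\|S(x)-S(x')\|_1\le\delta k\}\le2\eta+o(1). \tag{B.9}$$

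Since $x$ and $x'$ have the same periodogram, (B.3) yields
$$\Lambda(\theta):=\log\frac{\pi_x(\theta)}{\pi_{x'}(\theta)}=\Phi(\theta)+R(\theta,x)-R(\theta,x'),$$
where $\Phi$ is affine with gradient $\tau\epsilon k^{-1/2}\{S(x)-S(x')\}$. Give $e$ the signs of this gradient. Outside the event in (B.9), $\partial_e\Phi\ge\tau\epsilon\delta$.

Let $\mu=\Pi_x\wedge\Pi_{x'}$, and let $\bar m$ be its expected total mass. If $|\Lambda|\le t$, then either $|\Phi|\le3t$ or one of the two remainders exceeds $t$ in absolute value. The measure $\mu$ is dominated by both posteriors, so (B.3), (B.8) and (B.9) give
$$\mathbb E\,\mu(|\Lambda|\le t)\le\chi+o(1),\qquad\chi=2\eta+\frac{2\epsilon^4}{t^2}+\frac{Ct}{\tau\epsilon\delta}.$$
Where $|\Lambda|>t$, we have $|\pi_x-\pi_{x'}|\ge t\min(\pi_x,\pi_{x'})$. Integrating and taking expectations gives $2(1-\bar m)\ge t\{\bar m-\chi-o(1)\}$. Hence
$$\limsup_n\bar m\le\frac{2+t\chi}{2+t}. \tag{B.10}$$

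Now let $q=q(\cdot|I)$ be any kernel, and let $g_x\in[0,1]$ be the density of $\Pi_x\wedge q$ with respect to $q$. Conditional independence and Jensen's inequality give
$$\bar m\ge\mathbb E\int g_xg_{x'}\,dq=\mathbb E\int\{\mathbb E(g_x|I)\}^2dq\ge\big(1-\mathbb E\|\Pi_x-q\|_{TV}\big)^2.$$
Therefore $\Delta_n(\Pi_n)\ge1-\bar m^{1/2}$.

If $\beta=1/4$, take $\eta=1/8$. By (B.2), we can fix $\tau\le1$ so small that the prior lies in the required ball for all $\epsilon\le\tau$. With $t=4\epsilon^2$ we have $\chi=3/8+4C\epsilon/(\tau\delta)$, which is at most $1/2$ for small $\epsilon$. The right side of (B.10) is then less than $1$, which proves the first assertion.

If $\beta<1/4$, take $\epsilon=1$ and $t=\tau^{1/2}$. By (B.2), every fixed $\tau$ is admissible for large $n$. Since $\delta$ does not depend on $\tau$, the right side of (B.10) tends to $2\eta$ as $\tau\to\infty$, and $\eta$ is arbitrary. A diagonal choice $\tau=\tau_n\to\infty$ gives $\Delta_n(\Pi_n)\to1$. ∎

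## References

Chopin, N., Rousseau, J. and Liseo, B. (2013). Computational aspects of Bayesian spectral density estimation. *J. Comput. Graph. Statist.* 22. arXiv:1211.4483.

Choudhuri, N., Ghosal, S. and Roy, A. (2004). Contiguity of the Whittle measure for a Gaussian time series. *Biometrika* 91, 211–218.

Coursol, J. and Dacunha-Castelle, D. (1982). Remarks on the approximation of the likelihood function of a stationary Gaussian process. *Theory Probab. Appl.* 27.

Dzhaparidze, K. (1986). *Parameter Estimation and Hypothesis Testing in Spectral Analysis of Stationary Time Series*. Springer.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 181–214.

Künsch, H. (1981). Thermodynamics and statistical analysis of Gaussian random fields. *Z. Wahrsch. Verw. Gebiete* 58.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2, 630–649.

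Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.

Peres, Y. and Virág, B. (2005). Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.* 194, 1–35.

Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. *Ann. Statist.* 49. arXiv:2001.06966.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Walther, A. (1963). The question of phase retrieval in optics. *Optica Acta* 10, 41–49.

Widom, H. (1973). Toeplitz determinants with singular generating functions. *Amer. J. Math.* 95, 333–383.
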